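# Optimizing Floyd-Warshall Update Schedules for Logarithmic Parallel Depth

Claude

*Autonomous unpublished manuscript*

**Index terms:** All-Pairs Shortest Paths, Transitive Closure, Oblivious Algorithms, Cache-Oblivious Algorithms, Semiring Circuits, Lower Bounds

## Abstract

The updates of the Floyd-Warshall algorithm can be reordered without changing its result. We ask how many updates are needed to finish in logarithmically many parallel rounds, if updates may also be repeated but the schedule must be fixed before the weights are seen. For $N$ vertices, repeated squaring uses about $\log_2N$ rounds, the fewest possible, and $N^3\log_2N$ updates. We give an explicit schedule with $(1+o(1))\log_2N$ rounds and $(5/3+o(1))N^3$ updates. We prove that the constant 5/3 is optimal among fixed schedules with at most $(3/2)\log_2N-\omega(1)$ rounds, and that it can be lowered with $(3/2+o(1))\log_2N$ rounds. Our schedule gives (min,+) circuits for all-pairs shortest paths and monotone circuits for transitive closure of size $O(N^3)$ and depth $O(\log^2N)$, both optimal. It also has a cache-oblivious sequential execution with optimal processor-memory traffic $O(N^3/\sqrt C)$ for cache sizes $C$ up to $N^2/\mathrm{polylog}\,N$.

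## 1. Introduction

The Floyd-Warshall algorithm is built from a single operation,

$$d_{ij}\leftarrow\min(d_{ij},\,d_{ik}+d_{kj}),$$

which we call the *update* $(i,k,j)$. Park, Penner, and Prasanna [21] observed that an update may safely read operands that are more recent than the original loop prescribes. They used this freedom to obtain recursive and tiled implementations with optimal processor-memory traffic, and they proposed parallelization as a next step.

Both implementations process their diagonal blocks one after another, so they retain a dependency chain of length $\Omega(N)$. Repeated squaring uses the same operation and needs only $\lceil\log N\rceil$ rounds, but it performs every update in every round. (Logarithms are to base 2.) This raises a question: *how many times must the average update be performed if the computation is to be as shallow as repeated squaring?*

We show that the answer is 5/3. Like the implementations in [21], our schedules work on one distance matrix and do not depend on the weights. Let $W(N,R)$ be the least number of updates in such a schedule that is correct and has at most $R$ rounds. Table 1 lists our bounds. There $\Delta$ is a sufficiently large constant times $(\log\log N)^2$, and $p$ is any fixed positive integer.

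| Rounds | $W(N,R)/N^3$, up to $o(1)$ | Theorem |
|---|---|---|
| $\log N+\Delta\le R\le\frac32\log N-\omega(1)$ | **exactly 5/3** | 3.1, 4.1 |
| $R\ge\frac32\log N+\Delta$ | at most $121/75<5/3$ | 3.5 |
| $R\le2\log N-\omega(1)$ | at least $4/3$ | 4.1 |
| $R\ge p(\log N+\Delta)$ | at most $1+2/(3p^2)$ | 3.4 |
| $R\le p\log N$ | at least $1+\varepsilon_p$, with $\varepsilon_p>0$ | 4.2 |

Table 1: Rounds versus updates for fixed schedules

Thus extra rounds do not improve the leading constant until $R$ reaches about $\frac32\log N$. The constant drops there, and it drops again at $2\log N$, from at least 4/3 to at most 7/6. The count $(1+o(1))N^3$ is attainable if and only if $R/\log N\to\infty$.

To see where 5/3 comes from, group each update $(x,y,z)$ with its rotations $(y,z,x)$ and $(z,x,y)$. In a shallow schedule, almost every group must be used twice early and three times late. Our schedule meets this count with two short tiled phases. Between them it squares the matrix through a fixed sparse mask, at negligible cost.

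Section 2 reviews earlier work. Section 3 gives the schedules and their consequences for circuits and memory traffic. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Related Work

The tiled Floyd-Warshall algorithm is due to Venkataraman, Sahni, and Mukhopadhyaya [25]. The recursive implementation of [21] was generalized and parallelized by Chowdhury and Ramachandran [4], and Blelloch and Gu [2] give a cache-oblivious algorithm of linear span. Hide, Kumabe, and Maehara [11] show that misordered loops become correct after three repetitions. Nakamori [19] studies the optimal total number of updates, and Eppstein [6] gives lower bounds for fixed single-source relaxation sequences. These two bounds do not involve the number of rounds.

The closest upper bounds are for circuits. Fan, Koutris, and Roy [7] give circuits for transitive closure over absorptive semirings with size $O(N^3)$ and depth $O(N\log N)$, or with size $O(N^3\log N)$ and depth $O(\log^2N)$. One can also combine elimination with squaring, in the manner of Pan and Preparata [20]. With $\sqrt{\log N}$ diagonal tiles, each closed by squaring, this gives size $O(N^3)$ and depth $O(\log^{2.5}N)$. Cubic size is necessary for (min,+) circuits [16] and monotone Boolean circuits [18][22]; see also [13]. Depth $\Omega(\log^2N)$ is necessary for both, by [14] and [7, Proposition 3.6]. To our knowledge, our circuits are the first to meet the two bounds at once.

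Algorithms that inspect the weights can do less work. Han, Pan, and Reif [10] obtain $o(N^3)$ work in $O(\log^2N)$ time. Karczmarz and Sankowski [15] and Lifshitz [17] give parallel bounds sensitive to the number of edges, and Alman and Vassilevska Williams [1] give a truly subcubic sequential algorithm. These algorithms are neither fixed schedules nor semiring circuits, and our lower bounds do not apply to them. Tiskin [24] removes the logarithmic overhead of path doubling by making one factor sparse, with a pattern chosen from the computed paths. We share the idea of a sparse factor, but one pattern must serve all inputs.

Two of our ingredients are known. Our mask is an expanding graph of the kind Pippenger [23] used for sorting in rounds, built from an extractor as in Wigderson and Zuckerman [26]. Our first phase is a tiled, hop-limited form of triangular factorization for path problems [3], followed by closure of the two factors. Its output is a two-hop cover of short paths, in the sense of Cohen et al. [5].

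## 3. Optimizations of the Update Schedule

Let $V$ be the set of $N$ vertices. A *schedule* is a sequence of *rounds*, each a set of triples $(i,k,j)$ of distinct vertices. A round replaces each $d_{ij}$ by the minimum of itself and all the sums $d_{ik}+d_{kj}$ listed for it, using the values from before the round. A schedule is *correct* if it turns every weight matrix without negative cycles into its distance matrix. Missing edges have weight $\infty$, and the diagonal is zero. Throughout, $N$ is sufficiently large.

All paths are simple paths in the complete directed graph on $V$. Fix a path $P$. A pair $(u,v)$, with $u$ before $v$ on $P$, is initially *closed* if it is an edge of $P$. It becomes closed in a round containing $(u,k,v)$ if $(u,k)$ and $(k,v)$ were closed before that round. Closed pairs stay closed. We write $u\to v$ if $(u,v)$ is closed or $u=v$.

The *span* of a pair is its distance along $P$. The largest closed span at most doubles in a round. A *chain* is a subsequence of $P$ whose consecutive pairs are closed.

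**Claim 1:** A schedule is correct if and only if it closes the pair of ends of every path. A correct schedule remains correct if each round is executed in place, in any order.

**Proof:** Under either execution, every finite entry is the weight of a walk, so it is at least the true distance. By induction, if $(u,v)$ is closed on $P$, then $d_{uv}$ is at most the weight of the subpath from $u$ to $v$. Taking $P$ to be a shortest path proves sufficiency. For necessity, give the edges of $P$ weight 0 and all other edges weight $\infty$. The finite off-diagonal entries are then exactly the closed pairs. ■

This is our form of Claim 1 of [21]. It shows that at least $\log(N-1)$ rounds are needed.

The *box* $[I,K,J]$ is the set of triples of distinct vertices in $I\times K\times J$. Our rounds are unions of boxes, and we bound their cost by adding the volumes $|I||K||J|$.

### 3.1. Building Blocks

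#### 3.1.1. A Sparse Mask

Put $n=\lceil\log N\rceil$.

**Lemma 3.1:** There are an integer $a=n^{O(1)}$ and an explicit family of $n^{O(1)}$ sets $G_z\subseteq V$ such that $\sum_z|G_z|^2\le N^2/n^2$ and any two sets of at least $a$ vertices meet a common $G_z$.

**Proof:** We use the following case of the extractor theorem of Guruswami, Umans, and Vadhan [9]. There is a constant $c_0$ such that, whenever $2m\le n$, there is a polynomial-time function $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ with $d\le c_0\log n$ and the following property. If $v$ is uniform on a set of at least $2^{2m}$ strings and $y$ is independent and uniform, then $\mathrm{Ext}(v,y)$ is within statistical distance 1/4 of uniform.

Take $m=\lceil(2c_0+2)\log n\rceil+2$ and $a=2^{2m}$. Identify vertices with strings, and let $G_z$ contain $v$ if $\mathrm{Ext}(v,y)=z$ for some $y$. A set of at least $a$ vertices meets at least three quarters of the $G_z$. Hence at least half of the $G_z$ meet both of two such sets.

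Discard every $G_z$ larger than $4N2^{d-m}$. Since $\sum|G_z|\le N2^d$, this removes at most a quarter of the sets. The rest satisfy $\sum|G_z|^2\le4N^22^{2d-m}\le N^2/n^2$. ■

Let $\Gamma=\bigcup_zG_z\times G_z$. We define two rounds, each of volume at most $N^3/n^2$:

$$\mathrm{Mask}=\bigcup_z[G_z,G_z,V],\qquad \mathrm{Fill}=\bigcup_z[G_z,V,G_z].$$

Mask performs $(i,k,j)$ whenever $(i,k)\in\Gamma$, and Fill performs it whenever $(i,j)\in\Gamma$. We also fix

$$q=\lceil\log n\rceil,\quad h=5an,\quad w=2qh,\quad L=4aw,\quad \lambda=\lceil\log L\rceil=O(q).$$

A chain is *short* if it has at most $L$ vertices.

#### 3.1.2. Two Tiled Procedures for Short Chains

Split a set $U\subseteq V$ into parts $U_1,\dots,U_q$ of size at most $b=\lceil|U|/q\rceil$. Vertices of $U_c$ have *rank* $c$. Figure 1 defines our procedures. Close is the tiled Floyd-Warshall algorithm with truncated squaring on the diagonal tiles. The two sweeps of Cover omit all updates whose middle vertex outranks both ends.

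```
Pivot(B, A)
1.  λ rounds of [B, B, B]
2.  one round of [A, B, B] and [B, B, A]
3.  one round of [A, B, A]

Close(U)
1.  for c = 1 to q:  Pivot(U_c, U \ U_c)

Cover(U)
1.  for c = 1 to q:  Pivot(U_c, U_{c+1} ∪ ... ∪ U_q)
2.  for c = q-1 down to 1:
        one round of [U_c, U_e, U_f] and [U_f, U_e, U_c], all c < e ≤ f
3.  one round of Fill and [U_c, U, U_c], all c
4.  Mask
```

Figure 1: Pseudo code for the tiled procedures

**Lemma 3.2:** Close($U$) and Cover($U$) take $O(q^2)$ rounds. Their volumes are at most $|U|^3+O(N^3/q)$ and $\frac23|U|^3+O(N^3/q)$, respectively. Let $Q$ be a short chain in $U$, from $u$ to $v$, when the procedure begins.

(a) After Close, $u\to v$.

(b) After line 2 of Cover, $u\to z\to v$ for every vertex $z$ of maximum rank in $Q$.

(c) After line 3 of Cover, $u\to v$ if $(u,v)\in\Gamma$ or if $u$ and $v$ have equal rank.

**Proof:** Pivot($B,A$) closes the ends of any short chain with interior in $B$ and ends in $A\cup B$. Its first line closes the part in $B$, and the other two lines attach the ends.

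For (a), we show that step $c$ closes the ends of $Q$ if its interior ranks are at most $c$. By induction, the ends of $Q$ and its interior vertices of rank $c$ form a chain after step $c-1$. Pivot then closes the ends. The same induction for Cover gives:

(∗) Line 1 closes the ends of $Q$ if, for some $c$, both ends have rank at least $c$ and all interior ranks are at most $c$.

For (b), first suppose that $v$ has maximum rank in $Q$, and let $c$ be the rank of $u$. We show by downward induction on $c$ that $u\to v$ by round $c$ of line 2. If $v$ also has rank $c$, then (∗) already applies. Otherwise let $k$ be the first vertex of $Q$ with rank above $c$. We have $u\to k$ by (∗), and $k\to v$ before round $c$ by induction. If $k\ne v$, that round contains $(u,k,v)$. The case where $u$ has maximum rank is symmetric. Splitting $Q$ at $z$ proves (b), and (c) follows.

The squarings have total volume at most $q\lambda b^3=O(N^3/q)$. The rest of Close has volume at most $\sum_c|U_c||U|^2=|U|^3$. The rest of line 1 of Cover has volume at most $b^3\sum_{j\le q}j^2$, and line 2 has volume at most $2\binom{q+1}{3}b^3$. Each of these is $|U|^3/3+O(N^3/q)$. Lines 3 and 4 add $O(N^3/q)$. The number of rounds is $O(q\lambda)=O(q^2)$. ■

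#### 3.1.3. Doubling Through the Mask

Let $\mu$ be the number of Mask rounds performed so far. In both schedules analyzed with this notation, $\mu\le2n$. For sets $A$ and $B$, with all of $A$ before all of $B$ on $P$, write $A\Rightarrow B$ if all but at most $a\mu$ vertices of $A$ are closed to *every* vertex of $B$. Once true, this relation stays true.

**Lemma 3.3:** Suppose $H_0\Rightarrow H_1\Rightarrow\dots\Rightarrow H_m$, where $1\le m\le2^r$ and $|H_i|\ge h$ for $0<i<m$. Then $H_0\Rightarrow H_m$ after $r$ further Mask rounds.

**Proof:** Consider $H_0\Rightarrow H_1\Rightarrow H_2$. Let $B$ be the set of vertices of $H_1$ that are closed to all of $H_2$. Then $|B|\ge h-a\mu\ge a$. By Lemma 3.1, fewer than $a$ vertices of $H_0$ have no $\Gamma$-neighbor in $B$.

If $u\in H_0$ has such a neighbor $k$ and is closed to all of $H_1$, the next Mask round closes $u$ to all of $H_2$ through $k$. This leaves at most $a(\mu+1)$ exceptions, so $H_0\Rightarrow H_2$. The same holds for any three consecutive sets, so each Mask round reduces $m$ to $\lceil m/2\rceil$. ■

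The exceptional set thus grows only additively while the span doubles. The next lemma shows that Cover suffices to start the process.

**Lemma 3.4:** Let $Q$ be a chain in $U$ when Cover($U$) begins.

(a) If $|Q|\ge2w$, then after Cover there are sets $H_0\Rightarrow\dots\Rightarrow H_m$ of $h$ vertices of $Q$ each, with $1\le m<|Q|$. The set $H_0$ lies among the first $w$ vertices of $Q$, and $H_m$ among the last $w$.

(b) If $|Q|\le2^r$, then after $r$ further Mask rounds the ends of $Q$ are joined by a chain of at most $2w$ vertices of $Q$.

**Proof:** Choose disjoint windows $Z_0,\dots,Z_m$ of $w$ consecutive vertices of $Q$. Let the first begin $Q$ and the last end it, with fewer than $w$ vertices between successive windows. Each $Z_i$ contains $2h$ vertices of one rank. Call the first $h$ of them $E_i$ and the last $h$ of them $H_i$.

Since $3w\le L$, Lemma 3.2(c) shows that line 3 of Cover closes all of $E_{i+1}\times H_{i+1}$ and all pairs of $\Gamma$ in $H_i\times E_{i+1}$. Fewer than $a$ vertices of $H_i$ lack a $\Gamma$-neighbor in $E_{i+1}$. Hence line 4 gives $H_i\Rightarrow H_{i+1}$, proving (a).

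Part (b) is trivial if $|Q|<2w$. Otherwise Lemma 3.3 and $h>a\mu$ give a closed pair in $H_0\times H_m$, and we drop everything between its two vertices. ■

### 3.2. A Schedule of Nearly Minimum Depth

```
FWShallow(V)
1.  Cover(V)
2.  n rounds of Mask
3.  Close(V)
```

Figure 2: Pseudo code for the shallow schedule

**Theorem 3.1:** The schedule in Figure 2 is correct. It has $\log N+O((\log\log N)^2)$ rounds and at most $(5/3+O(1/\log\log N))N^3$ updates.

**Proof:** Every path is initially a chain of at most $2^n$ vertices. By Lemma 3.4(b), a short chain joins its ends after line 2. Line 3 closes them by Lemma 3.2(a), and Claim 1 gives correctness. The number of rounds is $n+O(q^2)$. The total volume is at most $\frac23N^3+N^3/n+N^3+O(N^3/q)$. ■

A semiring is *absorptive* if $1\oplus x=1$ for all $x$. Examples are the Boolean semiring, the bottleneck semiring, and (min,+) on nonnegative weights.

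**Theorem 3.2:** There is an explicit circuit of fan-in two, with at most $(10/3+o(1))N^3$ gates and depth at most $(1+o(1))\log^2N$, that computes the transitive closure of a matrix over every absorptive semiring. Over (min,+), it is correct for all weights without negative cycles.

**Proof:** Each update contributes two gates. Combining the terms for each entry in a balanced tree gives depth at most $n+1$ per round. Each entry is always a sum of products along walks. As in Claim 1, the final sum includes every path between its two vertices. Every other walk is absorbed by a path, since $xy\oplus xcy=x(1\oplus c)y=xy$. ■

As in [21], we measure traffic in matrix elements. We assume an ideal cache of size $C$.

**Theorem 3.3:** The schedule in Figure 2 has an in-place, cache-oblivious sequential execution with traffic $O(N^3/\sqrt C+N^2\log^{O(1)}N)$. For some constant $c$, this is asymptotically optimal among correct schedules whenever $C\le N^2/\log^cN$.

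**Proof:** By Claim 1, we may execute the boxes of each round one at a time in place. The recursive rectangular product of Frigo et al. [8] executes $[I,K,J]$ with traffic $O(|I||K||J|/\sqrt C+N^2)$. There are $\log^{O(1)}N$ boxes, of total volume $O(N^3)$. Their index lists take $N\log^{O(1)}N$ time and space to build.

Paths with two edges force every correct schedule to perform every triple. Such a schedule contains a matrix product on three disjoint sets of $\lfloor N/3\rfloor$ vertices, so the bound $\Omega(N^3/\sqrt C)$ of [12][21] applies. ■

### 3.3. Trading Rounds for Updates

**Theorem 3.4:** For every integer $1\le p\le\sqrt N$ there is a correct schedule with at most $p(\log N+O((\log\log N)^2))$ rounds and at most $(1+2/(3p^2)+o(1))N^3$ updates.

**Proof:** Run Close with $p$ nearly equal parts, replacing line 1 of Pivot by the schedule of Theorem 3.1 on $B$. The proof of Lemma 3.2(a) now applies to chains of any length. The diagonal tiles cost $(5/3+o(1))N^3/p^2$ in total, and every other triple is performed once. ■

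This improves on 5/3 only from about $2\log N$ rounds on. We now obtain an improvement at $\frac32\log N$ rounds. Partition $V$ into $X$ and $Y$ with $|Y|=\lfloor2N/5\rfloor$, and put $r=\lceil n/2\rceil+3$. In Figure 3, the $X_c$ are the parts used by Cover($X$).

```
1.  Cover(X);  Cover(Y)
    one round of [Y, X_c, X_e] and [X_e, X_c, Y], all c ≤ e
    one round of [Y, X_e, X_c] and [X_c, X_e, Y], all c ≤ e
2.  r rounds of Mask
3.  one round of [Y, X, Y];  Cover(Y)
4.  r rounds of Mask
5.  Close(Y);  one round of [X, Y, Y] and [Y, Y, X];  one round of [X, Y, X]
6.  r rounds of Mask;  Fill
7.  Close(X);  one round of [Y, X, X] and [X, X, Y];  one round of [Y, X, Y]
```

Figure 3: Pseudo code for a schedule with three doubling stages

**Theorem 3.5:** The schedule in Figure 3 is correct. It has $\frac32\log N+O((\log\log N)^2)$ rounds and at most $(121/75+o(1))N^3$ updates.

**Proof:** There are $3r+O(q^2)$ rounds, of which $3r+3\le2n$ are Mask rounds. Up to $o(N^3)$, lines 5 and 7 together cost $N^3$, and the other lines cost

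$$\tfrac23|X|^3+2|X|^2|Y|+|X||Y|^2+\tfrac43|Y|^3=\left(\tfrac{46}{75}+o(1)\right)N^3.$$

For correctness, fix a path $P$. A *run* is a maximal subpath in $X$. It is *heavy* if it has more than $\sqrt N$ vertices. Let $y^-$ and $y^+$ be the vertices just before and after a run. Statements about a missing neighbor are void.

*Step 1: After line 5, every subpath with interior in $Y$ has its ends closed.* At least $2r\ge n$ Mask rounds separate the first Cover($Y$) from Close($Y$). By Lemmas 3.4(b) and 3.2(a), every subpath within $Y$ has its ends closed. The last two rounds of line 5 attach ends in $X$.

*Step 2: Crossing one run.* Let $x_1$ be the first vertex of a run, and let $x$ be any of its first $L$ vertices. Lemma 3.2(b) gives $x_1\to z\to x$, where the rank of $z$ is at least those of $x_1$ and $x$. The last two rounds of line 1 give $y^-\to z$ and then $y^-\to x$. Symmetrically, the last $L$ vertices of the run are closed to $y^+$.

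If the run has fewer than $2w$ vertices, choose any of them as its *representative*. Otherwise, Lemma 3.4(a) gives $H_0\Rightarrow\dots\Rightarrow H_m\Rightarrow\{y^+\}$ after line 1. We call $H_0$ the *hub* of the run. By Lemma 3.3, after line 4 we have both $H_0\Rightarrow H_m$ and $H_0\Rightarrow\{y^+\}$. As $h>2a\mu$, some vertex of $H_0$ is an exception to neither relation, and we choose it as the representative.

In both cases, after line 4 the representative $x$ satisfies $y^-\to x\to y^+$. It also lies on a chain of at most $2w$ vertices of the run that joins the ends of the run.

If the run is not heavy, the $r$ Mask rounds of line 2 already give a vertex $x$ of the run with $y^-\to x\to y^+$. The first round of line 3 then closes $(y^-,y^+)$.

*Step 3: If $u$ and $v$ are representatives, $u$ precedes $v$, and $(u,v)\in\Gamma$, then $u\to v$ after line 6.* The heavy runs strictly between their runs divide the intervening vertices of $Y$ into groups. By Step 2, each group is a chain when the second Cover($Y$) begins. By Lemmas 3.4(b) and 3.2(a), Close($Y$) then closes the ends of every stretch of at most $\sqrt N$ consecutive vertices of a group.

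Cut each group with more than $\sqrt N$ vertices into consecutive *pieces* of size between $\sqrt N/5$ and $\sqrt N/2$. List in path order the set $\{u\}$, the pieces, the hubs of the intervening heavy runs, and the set $\{v\}$. After line 5, any two consecutive sets $A,B$ in the list satisfy $A\Rightarrow B$:

- If both are pieces, they form a stretch of at most $\sqrt N$ vertices of one group.
- If only $B$ is a piece, its first vertex is the $y^+$ of the run containing $A$. The box $[X,Y,Y]$ closes every vertex that was closed to $y^+$ to all of $B$.
- If only $A$ is a piece, its last vertex is closed to all of $B$. The box $[Y,Y,X]$ closes all of $A\times B$.
- If neither is a piece, one group of at most $\sqrt N$ vertices lies between them. The boxes $[X,Y,Y]$ and $[X,Y,X]$ carry every vertex closed to its first vertex to its last vertex, and then to all of $B$.

These cases also show that $u$ itself is closed to the whole second set. If that set is $\{v\}$, we are done. Otherwise, the list has at most $6\sqrt N+2\le2^r$ sets, and all but its ends have at least $h$ vertices. By Lemma 3.3, the Mask rounds of line 6 close some vertex $k$ of the second set to $v$. Fill then performs $(u,k,v)$.

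*Step 4: Closing $P$.* If there are no runs, Step 1 suffices. Otherwise, Steps 1 and 2 give a chain in $X$ from the first to the last $X$-vertex of $P$. It passes through every representative and uses at most $2w$ vertices per run.

If there are more than $2a$ runs, Lemma 3.1 gives a pair of $\Gamma$ between the representatives of the first $a$ runs and those of the last $a$ runs. Step 3 closes this pair. In either case, we obtain a chain of at most $2a\cdot2w=L$ vertices, and Close($X$) closes its ends. By Step 1, the last two rounds attach the ends of $P$. ■

## 4. Lower Bounds

Rotation partitions the triples into $N(N-1)(N-2)/3$ *classes* $\{(x,y,z),(y,z,x),(z,x,y)\}$. We first show that a schedule which neglects many classes makes no progress on some long path.

### 4.1. A Path That Stalls the Schedule

**Lemma 4.1:** For every $\gamma>0$ there is a $c>0$ such that the following holds for all large $M$. Let $U$ be a set of $M$ vertices, and let $0\le\alpha\le\beta$ be integers with $2^\alpha\le\sqrt M$. Suppose $F$ is a set of at least $\gamma M^3$ triples in $U$ such that, for each $(x,y,z)\in F$:

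- neither $(x,y,z)$ nor $(y,z,x)$ occurs in rounds $1,\dots,\beta$;
- $(z,x,y)$ does not occur in rounds $\alpha+1,\dots,\beta$.

Then $U$ contains a path with at least $cM$ edges on which every pair closed after round $\beta$ has span at most $2^\alpha$.

**Proof:** Put $\eta=\gamma^4/2$. Call $x$ a *witness* for $(y,z,y',z')\in U^4$ if $F$ contains all four of $(x,y,z)$, $(x,y,z')$, $(x,y',z)$, and $(x,y',z')$. If $x$ begins $f_x$ triples of $F$, two applications of the Cauchy-Schwarz inequality show that it witnesses at least $f_x^4/M^4$ quadruples. By convexity, these numbers sum to at least $2\eta M^5$. Hence at least $\eta M^4$ quadruples have at least $\eta M$ witnesses each.

We prune this family. A *line* is obtained by fixing three coordinates of a quadruple. While some line contains a positive number of members that is less than $\eta M/4$, delete those members. There are $4M^3$ lines, so fewer than $\eta M^4$ members are deleted. A nonempty family remains, in which any one coordinate of any member can be set in at least $\eta M/4$ ways without leaving the family.

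Let $m=\lfloor\eta M/2^{\alpha+4}\rfloor$. Starting from any member, overwrite its coordinates cyclically with values $y_1,z_1,y_2,z_2,\dots,y_{m+1},z_{m+1}$, always staying in the family. These values can be chosen distinct, because $2m+2<\eta M/4$.

The witness condition is symmetric in its two pairs, so each $(y_i,z_i,y_{i+1},z_{i+1})$ has at least $\eta M$ witnesses. Greedily choose a set $X_i$ of $2^\alpha$ of them, disjoint from all vertices chosen before. This is possible because fewer than $\eta M$ vertices are used in total. The path

$$y_1\,z_1\,X_1\,y_2\,z_2\,X_2\cdots X_m\,y_{m+1}\,z_{m+1}$$

has at least $\eta M/32$ edges.

We claim that through round $\beta$, every closed pair is either an edge $(y_i,z_i)$ or a pair within a segment $z_iX_iy_{i+1}$ other than $(z_i,y_{i+1})$. Consider a first update that violates this. There are three cases for its middle vertex.

- If it is $z_i$, the update is $(y_i,z_i,x)$ with $x\in X_i$. This is excluded by $(x,y_i,z_i)\in F$.
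- If it is $y_{i+1}$, the update is $(x,y_{i+1},z_{i+1})$ with $x\in X_i$. This triple lies in $F$, so it is excluded.
- If it is some $x\in X_i$, the update is $(z_i,x,y_{i+1})$. It closes a pair of span $2^\alpha+1$, so it must come after round $\alpha$. This is excluded by $(x,y_{i+1},z_i)\in F$.

The claim follows, and all the permitted pairs have span at most $2^\alpha$. ■

### 4.2. Optimality of the Constant 5/3

**Theorem 4.1:** For every $\varepsilon>0$ there is a constant $K$ such that, for all large $N$:

(a) a correct schedule with at most $\frac32\log N-K$ rounds has at least $(5/3-\varepsilon)N^3$ updates;

(b) a correct schedule with at most $2\log N-K$ rounds has at least $(4/3-\varepsilon)N^3$ updates.

**Proof:** Assume $\varepsilon<1$. Put $\delta=\varepsilon/4$ and $T=\lfloor\log(\delta N)\rfloor$. Call the first $T$ rounds *early* and the rest *late*.

Fix distinct $s$ and $t$. Let $S$ be the set of other vertices $k$ for which $(s,k,t)$ occurs in no late round. On a path from $s$ to $t$ with interior $S$, the pair $(s,t)$ must be closed by round $T$. Hence $|S|+1\le2^T\le\delta N$. Summing over all pairs, there are at least $(1-\delta-o(1))N^3$ late updates.

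For (a), suppose that at least $\delta N^3$ classes receive at most one early update each, counting repetitions. Name each such class so that its early update, if any, is $(z,x,y)$. That update misses one of the intervals $(0,\lfloor T/2\rfloor]$ and $(\lfloor T/2\rfloor,T]$. One of these intervals, say $(\alpha,\beta]$, is missed for at least half of the classes.

Apply Lemma 4.1 with $U=V$ and $\gamma=\delta/2$. The resulting path must be closed within the $R$ rounds of the schedule, so $2^{\alpha+R-\beta}\ge cN$. Therefore

$$R\ge\lfloor T/2\rfloor+\log(cN)=\tfrac32\log N-O_\varepsilon(1).$$

For a suitable $K$ this is a contradiction. So all but $\delta N^3$ classes receive at least two early updates. This gives at least $(2/3-2\delta-o(1))N^3$ early updates, which together with the late ones proves (a).

For (b), suppose that at least $\delta N^3$ classes receive no early update. Lemma 4.1 with $\alpha=0$ and $\beta=T$ gives $R\ge T+\log(cN)=2\log N-O_\varepsilon(1)$, again a contradiction. So there are at least $(1/3-\delta-o(1))N^3$ early updates. ■

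### 4.3. Any Constant Multiple of log N Rounds

**Theorem 4.2:** For every positive integer $p$ there is an $\varepsilon_p>0$ such that, for all large $N$, every correct schedule with $R\le p\log N$ rounds has at least $(1+\varepsilon_p)N^3$ updates.

**Proof:** Take $\varepsilon_p=64^{-2p}/100$, and suppose there are fewer updates. Every triple occurs at least once, so at most $2\varepsilon_pN^3$ triples are repeated.

Call $(U,r)$ *quick* if, on every path in $U$ with $\ell\ge1$ edges, some pair of span at least $\ell/(2R)$ is closed after round $r$. Then $(V,R)$ is quick. If $(U,r)$ is quick and $M=|U|\ge4^{-2p}N$, then

$$r\ge\log\frac{M-1}{2R}=(1-o(1))\log N.\qquad(1)$$

For such a pair, put $\beta=r-\lceil\frac12\log N\rceil$, which is nonnegative by (1). We will find a quick pair $(U',\beta)$ with $|U'|\ge M/4$.

Suppose that at least $M^3/100$ classes in $U$ have no update by round $\beta$. Lemma 4.1 with $\alpha=0$ gives a path of length $\Omega_p(N)$ whose closed spans after round $r$ are at most $2^{r-\beta}\le2\sqrt N$. This contradicts quickness. Hence at least $0.32M^3$ triples in $U$ occur by round $\beta$. By the choice of $\varepsilon_p$, at least $0.3M^3$ of them never occur again. So some pair $(s,t)$ has a set $U'$ of at least $M/4$ vertices $k$ for which $(s,k,t)$ does not occur after round $\beta$.

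Let $Q$ be a path in $U'$. On the path $s\,Q\,t$, the pair $(s,t)$ is closed by round $\beta$, through some $k\in Q$. Unless $k$ begins $Q$, the pair $(s,k)$ was closed from pairs $(s,k')$ and $(k',k)$ that were closed earlier. Repeating this step gives a chain in $Q$, with at most $R$ links, from the first vertex of $Q$ to $k$. Symmetrically, such a chain joins $k$ to the last vertex of $Q$. One of these at most $2R$ links has the required span, so $(U',\beta)$ is quick.

After $2p$ repetitions we have a quick pair $(U,r)$ with $|U|\ge4^{-2p}N$ and $r\le R-p\log N\le0$. This contradicts (1). ■

Theorems 3.4 and 4.2 together show that $W(N,R)=(1+o(1))N^3$ exactly when $R/\log N\to\infty$.

## 5. Conclusion

A fixed schedule of Floyd-Warshall updates can match the number of rounds of repeated squaring, to first order, with two thirds more updates than the sequential algorithm. This overhead is optimal and remains so up to about $\frac32\log N$ rounds, where it drops. The same schedule gives (min,+) and monotone Boolean circuits whose size and depth are both of optimal order. It also has optimal memory traffic unless the cache is within a polylogarithmic factor of the matrix size.

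These results are asymptotic. The mask has large constants and the error terms decay slowly, so we make no claim about practical running times. Our lower bounds concern update schedules, and we do not know whether the constant 5/3 has a counterpart for general circuits. The exact constant beyond $\frac32\log N$ rounds also remains open, as does the question of whether the $O(1/p^2)$ overhead in Theorem 3.4 has the best possible order.
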